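# The Interference Graph of a Wideband Multiple Access Game Is a Random Spanning Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the Nash equilibrium of the power allocation game for parallel multiple access channels, the users who share channels are known to form an acyclic graph. We determine the law of this graph when the number $A$ of channels is large. For a fixed number $K$ of users with continuously distributed power budgets, it converges to a Kirchhoff spanning forest, however strongly the gains are correlated across frequency. Consequently, the probability that single-user decoding attains the sum capacity *exactly* has a positive limit, given by a ratio of determinants. For independent Rayleigh channels and equal budgets, the forest law holds in total variation up to $K=\sqrt A$, apart from logarithmic factors, and it fails beyond this threshold. Below the threshold, the number of shared channels is asymptotically binomial.

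## I. Introduction

When the transmitters of an uplink choose their spectra selfishly, the receiver must cope with whatever interference they leave. For the static parallel multiple access channel, Mertikopoulos, Belmega, Moustakas and Lasaulce [1], [2] showed that the resulting game almost surely has a unique equilibrium, and that replicator learning finds it. Their uniqueness proof rests on a graph that records who transmits where, and which is a forest at equilibrium.

Their simulations also showed that, for $A\ge K$, single-user decoding (SUD) loses nothing against successive interference cancellation in roughly half of the channel draws. As an explanation, they suggested equilibria in which each user occupies one channel of his own. It is natural to ask *a)* which forest appears; *b)* how likely SUD is to be exactly optimal, and how much it loses otherwise; and *c)* how the answers change with the number of users.

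The classical theory does not see this forest. With a continuum of frequencies or fading states, the sum capacity is attained by an orthogonal allocation [3], which is also the equilibrium [4]. With finitely many tones, some may have to be shared [5], and optimal orthogonal allocation becomes a discrete problem [6]. Acyclicity allows at most $K-1$ shared channels, but says nothing about their distribution. Limit theorems for the closely related Fisher markets [7] concern quantities such as welfare, on which a bounded number of shared items has no effect.

We show that the forest has a nondegenerate limit law, whose weights are read off the continuum solution (Theorem 1). No independence between channels is needed, so the result covers multipath channels with finitely many taps (Corollary 1). For independent Rayleigh channels we let $K$ grow, and find that the law breaks down at $K\approx\sqrt A$ (Theorem 2). Question *b)* then has an explicit answer (Corollary 2). For two users at high signal-to-noise ratio, the limiting probability is exactly $1/2$. To our knowledge, the law of this graph has not been determined before.

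Our starting point is a change of variables on each combinatorial cell of an optimization problem. This idea is used for regression quantiles by Koenker and Bassett [8]; Knight [9] studies the limit law of the corresponding optimal bases. Mordant [10] and Wu [11] obtain matrix-tree factors in the densities of dual variables of random assignment and subsidy problems. Caracciolo, Sicuro and Sportiello [12] conjecture a uniform spanning tree limit for planar Euclidean assignment, a different model that we do not address. The forest measure itself is well known [13]. What is new here is its identification as the law of the equilibrium, its universality, and its range of validity.

*Notational Conventions.* Users are indexed by $k,\ell$ and channels by $\alpha$. The components of a forest, including isolated vertices, are called trees and denoted by $T$. We write $m_T=\sum_{k\in T}m_k$, and $|w|$ is the total mass of a measure $w$.

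## II. System Model

### A. The Game and Its Sharing Graph

There are $K\ge2$ users, each with access to all $A$ channels. Bandwidths equal one, and noise variances are absorbed into the gains $g_{k\alpha}>0$. User $k$ chooses powers $p_{k\alpha}\geq0$ with $\sum_\alpha p_{k\alpha}=P_k$ and receives

$$u_k(p)=\sum_\alpha\log\frac{y_\alpha}{y_\alpha-g_{k\alpha}p_{k\alpha}},\qquad y_\alpha=1+\sum_\ell g_{\ell\alpha}p_{\ell\alpha}.$$

The equilibria $q$ are the maximizers of $\sum_\alpha\log y_\alpha$, and the maximum is the sum capacity $C_{\rm sum}$ [1]. We call the gains *generic* if their alternating product around every cycle of the complete user–channel graph differs from one.

**Definition 1.** The *sharing graph* $\mathcal H$ has the users as vertices. Each channel used by at least two users at equilibrium contributes the set of those users as a hyperedge. An edge $\{k,\ell\}$ with $k<\ell$ carries the *mark* $(y,s)$, where $y=y_\alpha$ and $s=g_{k\alpha}q_{k\alpha}/(y_\alpha-1)$.

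Thus $\mathcal H$ is the forest of [1], seen from the users' side. The sum-rate efficiency $\mathsf{SRE}=\sum_ku_k(q)/C_{\rm sum}$ equals one exactly when $\mathcal H$ is empty. If no channel carries more than two users, direct computation gives

$$C_{\rm sum}-\sum_ku_k(q)=\sum_{e\in\mathcal H}\log\Big(1+s_e(1-s_e)\frac{(y_e-1)^2}{y_e}\Big).\tag{1}$$

### B. Water Levels

For $x\in\mathbb R^K$, put $\mu_k=e^{x_k}$. For a gain vector $g\in(0,\infty)^K$, define

$$y(x,g)=\max\{1,\max_k\mu_kg_k\},\qquad W(x,g)=\{k:\mu_kg_k=y(x,g)>1\}.$$

The members of $W(x,g)$ *win* the channel. A *state* $(x,s)$ consists of $x$ and, for each channel, a probability vector of shares $s_{k\alpha}$ on its winners. The shares are zero if there is no winner.

The Karush–Kuhn–Tucker conditions read $\mu_kg_{k\alpha}\le y_\alpha$, with equality when $q_{k\alpha}>0$. Hence the equilibria correspond to the states for which

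$$q_{k\alpha}=s_{k\alpha}(\mu_k-1/g_{k\alpha}),\qquad\sum_\alpha q_{k\alpha}=P_k.\tag{2}$$

### C. Kirchhoff Forests

**Definition 2.** Give each user a mass $m_k>0$, and each pair $e$ of users a finite measure $w_e$ on marks. The *Kirchhoff forest* is the random marked spanning forest $F$ with law proportional to

$$\prod_Tm_T\prod_{e\in F}w_e(d\,\mathrm{mark}_e).$$

Equivalently, join a ground vertex to each $k$ by an edge of conductance $m_k$, and give each pair $e$ conductance $|w_e|$. Draw a weighted spanning tree, delete the ground, and mark the remaining edges independently. By the matrix-tree theorem, the normalizing constant is $Z=\det(\mathbf M+\mathbf L)$, where $\mathbf M=\operatorname{diag}(m_k)$ and $\mathbf L$ is the Laplacian with weights $|w_e|$.

## III. The Law of the Sharing Graph

### A. Correlated Channels

Let $\nu$ be a probability measure on $(0,\infty)^K$ under which each $\log(g_k/g_\ell)$, $k\ne\ell$, has a density $f_{k\ell}$. The measure $\nu$ may be singular, for instance supported on a curve. In the continuum system with gain distribution $\nu$, the power and bandwidth of user $k$ are

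$$\bar D_k(x)=\int(\mu_k-1/g_k)\mathbf 1\{k\in W(x,g)\}\,d\nu,\qquad m_k(x)=\nu\{k\in W(x,g)\}.$$

We measure the boundary between the bands of $k$ and $\ell$ by

$$w_{k\ell}(x;dy)=f_{k\ell}(x_\ell-x_k)\Big(1-\frac1y\Big)\,\nu\Big(W(x,g)=\{k,\ell\},\ y(x,g)\in dy\ \Big|\ \log\frac{g_k}{g_\ell}=x_\ell-x_k\Big),\tag{3}$$

which is defined for almost every $x$. We then have the following (see Appendix B for the proof).

**Theorem 1.** *Fix $K$. Take any sequence of generic $K\times A$ gain matrices whose empirical column distributions converge weakly to $\nu$. Let $P=A\bar P$, where the random vector $\bar P\in(0,\infty)^K$ has a density.*

*Then $\bar D(x)=\bar P$ has a unique solution $x(\bar P)$. As $A\to\infty$, the pair $(\bar P,\mathcal H)$ converges in distribution, marks included, to $(\bar P,F)$. Given $\bar P$, the forest $F$ is the Kirchhoff forest with masses $m_k(x(\bar P))$ and edge measures $w_e(x(\bar P);dy)\,ds$, $s\in[0,1]$.*

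*Remark 1.* The gains in Theorem 1 are deterministic, so some randomness in the budgets is indispensable. Multiplying a user's gains by a constant has the same effect on $\mathcal H$ as multiplying his budget by it. Continuously distributed path losses can therefore supply this randomness, and so can the fading itself.

**Corollary 1.** *Fix $\bar P$, and let $g_{k\alpha}=g_k(\alpha/A)$, where*

$$g_k(f)=\Big|\sum_{j=0}^{J-1}h_{kj}e^{2\pi ijf}\Big|^2.$$

*Assume that $J\ge2$ and that the taps are independent circular Gaussians with positive variances. Then, jointly with the taps, $\mathcal H$ converges in distribution to the Kirchhoff forest in which $m_k$ is the length of user $k$'s band in the continuum solution, and*

$$|w_{k\ell}|=\sum_{f\in[0,1):\,W(x,g(f))=\{k,\ell\}}\frac{1-1/y(x,g(f))}{|(\log(g_k/g_\ell))'(f)|},\qquad x=x(\bar P).$$

*Proof.* A user's responses at two distinct frequencies form a nondegenerate Gaussian pair, and users are independent. So the gains are almost surely generic. Each $g_k/g_\ell$ is almost surely a nonconstant ratio of positive trigonometric polynomials, so its logarithm has a density when $f$ is uniform.

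Condition on the directions of the tap vectors. Their squared norms have a joint density, and we move them into the budgets as in Remark 1. Theorem 1 now applies, and (3) becomes the stated sum. ∎

### B. Independent Rayleigh Channels

Now let the gains be independent standard exponentials, and let $P_k=\rho A/K$ for a fixed $\rho>0$. Write $g_{(1)}>g_{(2)}$ for the two largest of $K$ such gains. Define the cutoff $\lambda$ by

$$\mathbf E\,(1/\lambda-1/g_{(1)})^+=\rho,$$

and put

$$m=\frac{1-(1-e^{-\lambda})^K}{K},\qquad w(dy)=\lambda^2(y-1)e^{-2\lambda y}(1-e^{-\lambda y})^{K-2}\,dy\quad(y>1).\tag{4}$$

Then $|w|=\mathbf E(g_{(2)}-\lambda)^+/(K(K-1))$. Let $F_{K,\rho}$ be the Kirchhoff forest with all masses equal to $m$ and all edge measures equal to $w(dy)\,ds$. The next result is proved in Appendix C.

**Theorem 2.**

*(i) There is a constant $C_\rho$ such that, for all $K,A\ge2$, the laws of the marked graphs satisfy*

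$$d_{\rm TV}(\mathcal H,F_{K,\rho})\le C_\rho\,\frac{K(\log A)^{12}}{\sqrt A}.$$

*(ii) If $A\to\infty$, $K/\sqrt A\to\infty$ and $K\le A/(\log A)^{25}$, then with probability tending to one some channel carries at least three users. In particular, $d_{\rm TV}(\mathcal H,F_{K,\rho})\to1$.*

*Remark 2.* The exponent $1/2$ in the threshold is thus sharp. We have not optimized the powers of the logarithm.

## IV. Sum-Rate Efficiency

Let $S$ be the number of edges of a Kirchhoff forest. Multiplying every $w_e$ by $z$ gives

$$\mathbf E\,z^S=\frac{\det(\mathbf M+z\mathbf L)}{\det(\mathbf M+\mathbf L)}.\tag{5}$$

Hence, in the setting of Theorem 1,

$$\mathbf P(\mathsf{SRE}=1)\longrightarrow\mathbf E\,\frac{\det\mathbf M}{\det(\mathbf M+\mathbf L)}>0.$$

The total loss (1), summed over the entire band, also converges in distribution without rescaling. In the Rayleigh case everything is explicit.

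**Corollary 2.** *Up to the error in Theorem 2(i), the number of shared channels is*

$$S\sim\operatorname{Binomial}(K-1,\theta),\qquad\theta=\frac{K|w|}{m+K|w|},$$

*and the loss (1) is a sum of $S$ independent terms, each with $y\sim w/|w|$ and an independent uniform $s$. For two users,*

$$\lim_{A\to\infty}\mathbf P(\mathsf{SRE}=1)=1-\tfrac12e^{-\lambda}.$$

*For every fixed $K$, with $H_r=1+\frac12+\dots+\frac1r$,*

$$\lim_{\rho\to\infty}\lim_{A\to\infty}\mathbf P(\mathsf{SRE}=1)=\Big(\frac{K-1}{K\,H_{K-1}}\Big)^{K-1}.\tag{6}$$

*Proof.* The Laplacian has eigenvalue $0$ once and $K|w|$ with multiplicity $K-1$, so (5) is the binomial generating function. For $K=2$, we have $m=e^{-\lambda}-e^{-2\lambda}/2$ and $|w|=e^{-2\lambda}/4$. As $\rho\to\infty$, we have $\lambda\le1/\rho\to0$. Thus $m\to1/K$ and $K|w|\to(H_K-1)/(K-1)$, which gives (6). ∎

*Remark 3.* For $K=2,3,4$, the limit (6) equals $1/2$, $16/81$ and $(9/22)^3$. The value $1/2$, reported in [1] for finite systems, is therefore specific to two users in this limit. Exact optimality of SUD also does not require single-channel equilibria: here every user spreads over about $Am$ channels.

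*Remark 4.* If $K\to\infty$ with $\rho$ fixed, then $1-\theta\sim1/\log K$. While the error in Theorem 2(i) vanishes, the users split into about $K/\log K$ groups that do not interfere with one another.

## V. Conclusions and Future Directions

The interference left at equilibrium in a wideband uplink follows a spanning tree law. Its vertex masses are the users' bandwidths, and its conductances measure the boundaries between their bands. For independent Rayleigh channels, this description lasts until about $\sqrt A$ users, where channels shared by three users appear.

We have not determined the law in the window $K\asymp\sqrt A$; formula (12) below suggests a weighted hyperforest. Another open question is what replaces the forest for multi-antenna receivers, where sharing is no longer exceptional.

## Appendix A: Volumes and Forests

We need a slight extension of (2). Given constants $a_k\ge0$, define the *demand* of a state by

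$$D_k(x,s)=a_k\mu_k+\sum_\alpha s_{k\alpha}(\mu_k-1/g_{k\alpha})=\mu_k\Big[a_k+\sum_\alpha s_{k\alpha}(1-1/y_\alpha)\Big],$$

where $y_\alpha=y(x,g_\alpha)$. The game itself corresponds to $a=0$.

The *pattern* of a state is its family of winner sets $B$ with $|B|\ge2$. For generic gains, the graph joining channels to their winners has no cycle. The pattern is therefore a hyperforest with $K-\sum_B(|B|-1)$ trees. Put

$$n_T=\sum_{k\in T}\Big(a_k+\sum_\alpha s_{k\alpha}\Big).$$

When $a=0$, this is the number of channels used by $T$.

**Lemma 1.** *Let the gains be generic.*

*(a) Each $P\in(0,\infty)^K$ is the demand of at most one state.*

*(b) Fix a pattern and the channel carrying each hyperedge. The corresponding states are parametrized by the level $x_T$ of one chosen user in each tree and by $|B|-1$ shares $s_B$ for each hyperedge. In these coordinates, Lebesgue measure on demands is*

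$$dP=\prod_k\mu_k\ \prod_Tn_T\,dx_T\ \prod_B(1-1/y_B)^{|B|-1}\,ds_B.\tag{7}$$

*Proof.* (a) Suppose that $(x,s)$ and $(x',s')$ both have demand $P$, and that $\max_k(x_k'-x_k)>0$. Let $I$ be the set of maximizers. A channel with a winner in $I$ at $x$ has all its winners in $I$ at $x'$, and its value of $y$ increases. The second expression for $D$ then gives $\sum_IP_k/\mu_k\le\sum_IP_k/\mu'_k$, which is false. By symmetry, $x=x'$.

The numbers $(s_{k\alpha}-s'_{k\alpha})(1-1/y_\alpha)$ now sum to zero at every vertex of the acyclic winner graph. Removing leaves one at a time shows that they vanish.

(b) The ties fix all differences $x_k-x_\ell$ within a tree. Away from the hyperplanes $\mu_kg_{k\alpha}=1$, whose image is null, the winner sets are locally constant and $D$ is smooth.

Divide row $k$ of its Jacobian by $\mu_k$. The result has one block per tree. The share columns of $B$ are $(1-1/y_B)(e_k-e_{k_0})$, for a fixed $k_0\in B$ and $k\in B\setminus\{k_0\}$. Apart from the scalar factors, the share columns in the block of $T$ form the incidence matrix of a spanning tree of $T$. The remaining column has entries $a_k+\sum_\alpha s_{k\alpha}$.

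Adding all rows of the block to its first row leaves one nonzero entry there, namely $n_T$. The complementary incidence minor is $\pm1$. This computes the Jacobian, and (a) justifies the change of variables. ∎

In particular, for almost every demand all winners have positive shares, so $\mathcal H$ coincides with the pattern.

We use three standard facts about weighted spanning trees [14, Chs. 2 and 4]:

1. An edge is present with probability equal to its conductance times the effective resistance between its ends.
2. Effective resistances do not increase when conductances increase.
3. By the Burton–Pemantle transfer current theorem, the edge indicators have covariances $\delta_{ef}\Pi_{ee}-\Pi_{ef}^2$ for an orthogonal projection matrix $\Pi$, where $\Pi_{ee}$ is the probability that $e$ is present.

**Lemma 2.** *If the masses and the edge measures of two Kirchhoff forests agree pointwise up to factors in $[e^{-\varepsilon},e^{\varepsilon}]$, then their total variation distance is at most $\varepsilon\sqrt K/2$.*

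*Proof.* Work with the marked spanning trees that include the ground vertex; these have $K$ edges. Let $h$ be the logarithm of the ratio of the weights, and let $X$ be the sum of $h$ over the tree. Tilting the first law by $e^{tX}$, $0\le t\le1$, gives marked spanning tree laws $\pi_t$ that interpolate between the two.

The matrix $(\Pi_{ef}^2)$ is positive semidefinite by Schur's product theorem, and marks are independent given the tree. The law of total variance therefore gives

$$\operatorname{Var}_tX\le\sum_e\pi_t(e\text{ present})\,\mathbf E_t[h_e^2\mid e\text{ present}]\le K\varepsilon^2.$$

For every event $E$, we conclude that $|\frac d{dt}\pi_t(E)|=|\operatorname{Cov}_t(\mathbf 1_E,X)|\le\varepsilon\sqrt K/2$. ∎

## Appendix B: Correlated Channels

We use the extended continuous mapping theorem [15, Thm. 5.5] in the following form. Let finite measures $\kappa_A$ converge weakly to $\kappa$, and let the functions $\phi_A$ be uniformly bounded. Suppose that, for $\kappa$-almost every $z$, we have $\phi_A(z_A)\to\phi(z)$ whenever $z_A\to z$. Then $\int\phi_A\,d\kappa_A\to\int\phi\,d\kappa$.

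*Proof of Theorem 1.* Let $\nu_A$ be the empirical column distribution.

*Step 1: water levels.* For fixed $x$, ties between users are $\nu$-null. Away from ties, $(\mu_k-1/g_k)\mathbf 1\{k\in W\}$ is jointly continuous in $(x,g)$, and it is bounded by $\mu_k$. Hence $\bar D$ is continuous, and $D(x,s)/A\to\bar D(x)$ uniformly in $s$ and locally uniformly in $x$.

Choose $C$ so that, for large $A$, at least half of the columns lie in $[1/C,C]^K$. Summing $\mu_k/C\le y_\alpha\le1+C\sum_\ell q_{\ell\alpha}$ over these columns, and using (2), gives

$$\bar P_k\le\mu_k\le C\Big(1+2C\sum_\ell\bar P_\ell\Big).\tag{8}$$

So the equilibrium levels have limit points, and each one solves $\bar D(x)=\bar P$.

This solution is unique. Indeed, suppose that $x,x'$ are solutions, that $k$ maximizes $x'_k-x_k$, and that this maximum is positive. Every gain vector won by $k$ at $x$ is won by him at $x'$ with strictly more power. Thus $\bar D_k(x')>\bar D_k(x)$, a contradiction.

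*Step 2: a fixed forest.* Fix a forest $F$, a bounded continuous function $\chi$ of its marks, and $\psi\in C_c((0,\infty)^K)$. Gain vectors $(g^e)_{e\in F}$ and levels $(x_T)$ determine $x$ continuously, through

$$x_\ell-x_k=\log(g_k^e/g_\ell^e),\qquad e=\{k,\ell\}.$$

The numbers of edges and trees add up to $K$. Summing (7) over the channels that carry the edges, and dividing by $A^K$, we obtain

$$\int\psi(\bar P)\chi\,\mathbf 1\{\mathcal H=F\}\,d\bar P=\int\psi\Big(\frac DA\Big)\chi\prod_k\mu_k\prod_T\frac{n_T}{A}\,dx_T\prod_{e\in F}\Big(1-\frac1{y_e}\Big)\mathbf 1\{W(x,g^e)=e\}\,ds_e\,\nu_A(dg^e).\tag{9}$$

The indicators force the chosen channels to be distinct. No condition on the other channels is needed: a further tie within a tree contradicts genericity, and a tie between trees occurs only for a null set of $(x_T)$.

By (8), the integrand is uniformly bounded and $x$ is confined to a compact set. We may replace $D/A$ by $\bar D(x)$ at a cost of $o(1)$. Two points remain to be checked under the limiting measure $\nu^{\otimes F}\otimes\prod dx_T$.

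First, $n_T/A=\nu_A\{W(x,\cdot)\cap T\ne\emptyset\}$ tends to $m_T(x)$ along every sequence of levels tending to $x$, unless some $1/\mu_k$ is an atom of $g_k$. This exception is null, because $x$ has an absolutely continuous distribution.

Second, $(1-1/y_e)\mathbf 1\{W(x,g^e)=e\}$ is continuous unless a third user $i$ ties on $g^e$. If $i$ lies in another tree, this is a null condition on that tree's level. Otherwise, let $k$ be the endpoint of $e$ nearer to $i$. Then $x_i-x_k$ is a nonempty sum of log-ratios from other edges. It is atomless and independent of $g^e$, so the tie is again null.

We can therefore pass to the limit in (9). Disintegrate each $\nu(dg^e)$ along its log-ratio. The map from $x$ to the chosen levels and the edge differences has determinant $\pm1$, so the limit is

$$\int\psi(\bar D(x))\prod_k\mu_k\prod_Tm_T(x)\Big[\int\chi\prod_{e\in F}w_e(x;dy_e)\,ds_e\Big]dx.\tag{10}$$

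*Step 3: normalization.* A pattern with $j$ hyperedges and $t$ trees has at most $A^j$ placements, and $\prod_T n_T\le A^t$. If some hyperedge has three or more users, then $j+t\le K-1$. By (7), such patterns contribute $O(1/A)$. Summing (10) over $F$ with $\chi=1$ thus gives

$$\int\psi(\bar P)\,d\bar P=\int\psi(\bar D(x))\,Z(x)\prod_k\mu_k\,dx.$$

Hence the continuous bijection $\bar D:\{x:\min_k\bar D_k(x)>0\}\to(0,\infty)^K$ carries $Z\prod_k\mu_k\,dx$ to Lebesgue measure. In particular, (3) is well defined at $x(\bar P)$ for almost every $\bar P$. Expression (10) equals $\int\psi(\bar P)\,\mathbf E_{x(\bar P)}[\chi;F]\,d\bar P$, where the expectation is under the Kirchhoff law.

Both this limit and (9) are bounded by $\|\chi\|_\infty\|\psi\|_1$, so the convergence extends to all integrable $\psi$. Taking $\psi$ to be a bounded test function times the density of $\bar P$ completes the proof. ∎

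## Appendix C: Independent Rayleigh Channels

The budgets are now fixed, so Lemma 1 does not apply directly. We will set aside some channels whose gains act as a Gaussian perturbation of the budgets. Splitting off a smooth component in this way is a classical device in local limit theory.

Put

$$n=A/K,\qquad\Lambda=\log A,\qquad\delta=\Lambda/\sqrt n,\qquad\varepsilon=\Lambda^{12}/\sqrt n.$$

All constants depend only on $\rho$. We may assume that $A$ is large and $\varepsilon$ is small. For part (i), we may even assume that $\varepsilon\sqrt K$ is small, since the bound is otherwise trivial. A quantity is *negligible* if it is $O(e^{-c\Lambda^2})$, and an event is *likely* if its complement has negligible probability.

Since $\mathbf E(1/\lambda-1/g_1)^+\le\rho\le1/\lambda$, we have, uniformly in $K\geq2$,

$$\lambda\asymp1,\qquad m\asymp1/K,\qquad|w|\asymp K^{-2}\log K.$$

### A. Localization

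Let $x^*$ have all coordinates equal to $-\log\lambda$, and set

$$\mathcal X=\{x:\|x-x^*\|_\infty\le\delta\},\qquad Y=\{y>1:\ \log K-2\log\Lambda\le\lambda y\le\Lambda^2\}.$$

With $\lambda_k=e^{-x_k}$, define for every nonempty set $B$ of users

$$w_B(x;dy)=(y-1)^{|B|-1}\prod_{k\in B}\lambda_ke^{-\lambda_ky}\prod_{k\notin B}(1-e^{-\lambda_ky})\,dy,\qquad y>1.$$

For $B=\{k\}$, this is the law of $y(x,g)$ on the event that $k$ wins; its mass at $x^*$ is $m$. For a pair at $x^*$, it equals $w$.

For $x\in\mathcal X$ and $y\in Y$, we have $|\lambda_ky-\lambda y|=O(\delta\Lambda^2)$ and $(e^{\lambda_ky}-1)^{-1}=O(\Lambda^2/K)$. Hence, on $Y$,

$$w_B(x;dy)=e^{O(\delta\Lambda^4)}w_B(x^*;dy)\quad(|B|\le3),\qquad w_{B\cup\{k\}}\le\frac{C\Lambda^4}{K}\,w_B\quad(k\notin B).\tag{11}$$

By binomial tail bounds, it is likely that $g_{(2)}\ge\log K-2\log\Lambda+1$ and $g_{(1)}\le\Lambda^2/2$. So $w(Y^c)$ is negligible, and so is $w_{\{k\}}(x;Y^c)$, uniformly over $\mathcal X$.

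Let $U_k$ be the set of channels that $k$ wins for some $x\in\mathcal X$. Let $V_k$ be the set that he wins alone for all $x\in\mathcal X$.

**Lemma 3.** *It is likely that the equilibrium has $x\in\mathcal X$, that every used channel has $y_\alpha\in Y$, and that $|U_k|$ and $|V_k|$ both equal $Am+O(\Lambda^5\sqrt n)$ for every $k$.*

*Proof.* Let $d_k(\mu)$ be the sum of $(\mu-1/g_{k\alpha})^+$ over the channels on which $k$ has the largest gain. Near $\mu=1/\lambda$, it is a sum of bounded independent terms with total variance $O(n)$. Its mean equals $\rho n$ at $1/\lambda$ and has derivative at least $cn$. By Bernstein's inequality, it is likely that

$$d_k(e^{-\delta}/\lambda)<\rho n<d_k(e^{\delta}/\lambda)\quad\text{for all }k.$$

A user with the highest equilibrium level spends at least $d_k(\mu_k)$, and a user with the lowest level spends at most $d_k(\mu_k)$. Thus $x\in\mathcal X$.

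The claim about $Y$ follows from the tail bounds above and a union bound over channels. Finally, $U_k$ and $V_k$ are almost surely the sets won by $k$ at two opposite corners of $\mathcal X$. By (11), their sizes are binomial with mean $Am(1+O(\delta\Lambda^4))$, and Bernstein's inequality applies again. ∎

### B. Gaussian Budgets

Let $\gamma=\log K+\lambda+2$, and consider the disjoint regions

$$\mathcal R_k=\{g:\ \gamma\le g_k\le\gamma+1,\ \ g_\ell\le\gamma-1\text{ for all }\ell\ne k\}.$$

Each has probability at least $c/K$. User $k$ is the sole winner on $\mathcal R_k$ for every $x\in\mathcal X$. Given $\mathcal R_k$, the variable $1/g_k$ has density at least $c/|I|$ on an interval $I$ with $c\Lambda^{-2}\le|I|\le1$.

Let $b$ be the midpoint of $I$, and let $\tau=|I|/\Lambda$. The law $N(b,\tau^2)$ conditioned on $I$ has density at most $C\Lambda/|I|$. Using auxiliary coins, we can therefore label some channels in $\mathcal R_k$ as *private to $k$*, with two properties. Each channel gets this label with probability $\beta/K$, where $\beta=c/\Lambda$. Given the label, $1/g_k$ has the truncated normal law.

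Let $a_k$ count the channels private to $k$, and let $A'$ count the non-private channels. It is likely that $a_k\asymp n/\Lambda$ for all $k$ and that $A'=(1-\beta)Ae^{O(\delta)}$. Call such labels *typical*. Given the labels, the non-private gain vectors are independent with a common law $\nu'$. Its density is at most $e^{-\sum_kg_k}/(1-\beta)$, with equality outside $\bigcup_k\mathcal R_k$.

Let $\Sigma_k$ be the sum of $1/g_{k\alpha}$ over the channels private to $k$. If $x\in\mathcal X$, the equilibrium solves

$$D_k(x,s)=\rho n+\Sigma_k,$$

where $D$ is the demand for the non-private channels with constants $a_k$. By Lemma 1(a), this equation determines it.

Truncation removes negligible mass. So, outside an event of negligible probability, we can couple the $\Sigma_k$ to equal independent normal variables with means $a_kb$ and variances $\sigma_k^2=a_k\tau^2$, independent of the non-private gains. For typical labels,

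$$cn\Lambda^{-7}\le\sigma_k^2\le n.$$

From now on we use these normal variables.

If $j$ channels are shared, list the other $A'-j$ non-private channels in order. Call the first $A'-K$ *ordinary* and the last $K-j$ *spare*. Shared and spare channels are together called *special*. We divide the data into two parts:

- The *background* consists of the labels, $x$, and the list of ordinary gain vectors.
- The *foreground* consists of the pattern, its marks $(y_B,s_B)$, and the list of spare gain vectors.

Let $t_k$ be the number of special channels won by $k$, and let $\xi_k\le Ct_k$ be his power on them. Let $N_k$ be the number of private or ordinary channels won by $k$. Write

$$\Sigma_k-a_kb=R_k+\xi_k.$$

By the demand equation, $R_k$ is a function of the background, as is $N_k$.

The shared channels of $k$ lie in $U_k\setminus V_k$. The spare channels are among the last $K$ non-private ones, and the number of these in $U_k$ is binomial with bounded mean. By Lemma 3, it is therefore likely that $t_k\le C\Lambda^5\sqrt n$ for all $k$. Call such a foreground *tame*.

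It is also likely that $|\Sigma_k-a_kb|\le\Lambda\sigma_k$ for all $k$. Combining these bounds, it is likely that the background is *good*, meaning that the labels are typical and

$$x\in\mathcal X,\qquad N_k=Am\,e^{O(\varepsilon)},\qquad|R_k|/\sigma_k^2=O(\varepsilon)\quad\text{for all }k.$$

**Lemma 4.** *Condition on a good background and on the event that all shared channels have $y_B\in Y$. The law of the foreground is then proportional to*

$$(A')_j\ \prod_Tn_T\ \exp\Big(-\sum_k\frac{(R_k+\xi_k)^2}{2\sigma_k^2}\Big)\prod_B\frac{\mathbf 1_Y(y_B)\,w_B(x;dy_B)\,ds_B}{1-\beta}\prod_{\rm spare}\nu'(dg),\tag{12}$$

*where $(A')_j=A'(A'-1)\cdots(A'-j+1)$.*

*Proof.* For each value of the non-private gains, insert the Gaussian density of $\Sigma$ into (7). The $(A')_j$ placements of the shared channels contribute equally.

On a shared channel, $\log g_{kB}=\log y_B-x_k$ for $k\in B$. Ordering the variables outward from the chosen user of each tree makes this substitution triangular, with diagonal entries $\pm1$. Hence

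$$\prod_Tdx_T\prod_B\prod_{k\in B}\frac{dg_{kB}}{g_{kB}}=dx\prod_B\frac{dy_B}{y_B}.$$

Gain vectors of shared channels lie outside $\bigcup_k\mathcal R_k$. Apart from the factor $(1-\beta)^{-1}$, the members of $B$ therefore contribute $y_B^{|B|-1}\prod_{k\in B}\lambda_ke^{-\lambda_ky_B}\,dy_B$. Integrating the other users' gains over $\mu_kg_k<y_B$ gives $\prod_{k\notin B}(1-e^{-\lambda_ky_B})$. Together with the factor $(1-1/y_B)^{|B|-1}$ in (7), this is $w_B$.

For fixed $x$, the remaining channels almost surely have no ties. All factors not displayed in (12) depend only on the background. ∎

### C. The Two Regimes

*Proof of Theorem 2(i).* It suffices to compare (12) with $F_{K,\rho}$, uniformly over good backgrounds.

Define a measure $Q$ by making three changes in (12): replace $(A')_j$ by $(A')^j$, replace $n_T$ by $N_T$, and replace the exponential by $\exp(-\sum_kR_k\xi_k/\sigma_k^2)$. There are $K$ special channels, $N_T\ge cn$, and $K^2/A=K/n$. So, up to a constant, the density of (12) with respect to $Q$ is

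$$\exp\Big(O(K/n)-\sum_k\frac{\xi_k^2}{2\sigma_k^2}\Big).\tag{13}$$

The exponential in $Q$ is a product over special channels. Each factor is $e^{O(\varepsilon)}$, because the total power on a channel is bounded. Integrating out a spare channel thus gives a factor $z=e^{O(\varepsilon)}$. After division by $z^K$, the $Q$-weight of a marked pattern is

$$\prod_TN_T\prod_B\tilde w_B,\qquad\tilde w_B=e^{O(\varepsilon)}A\,\mathbf 1_Y(y)\,w_B(x;dy)\,ds_B.\tag{14}$$

*Large hyperedges.* We have $A|w|\ge cn/K$. By (11), for every path through the members of $B$,

$$|\tilde w_B|\le\eta^{|B|-2}\prod_{e\in\rm path}|\tilde w_e|,\qquad\eta=C\Lambda^4/n.$$

Expand $\prod_TN_T$ as a sum over choices of one root per tree. Replace each hyperedge by the path that starts at its member nearest the root and visits the others in increasing order. Flag the vertices of this path from the third onward.

The resulting rooted forest and its flags determine the rooted hyperforest: a flag says that the edge to the parent belongs to the same hyperedge as the next edge toward the root. Summing over sets of flags, the total weight of the patterns that are not ordinary forests is at most $(1+\eta)^K-1=O(K\varepsilon^2)$ times that of the forests.

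*The quadratic term.* Let $\bar Q$ be $Q$ restricted to forests and normalized. By (14), its marked pattern is a Kirchhoff forest whose conductances between users agree up to a constant factor. Comparing effective resistances with those of the complete graph shows that each edge has probability $O(1/K)$. Distinct edges have nonpositive covariance, so every degree has bounded second moment.

Given the forest, there are at most $K$ spare channels. They are independent, and each is won by $k$ with probability $O(1/K)$. Therefore $\mathbf E_{\bar Q}\,\xi_k^2=O(1)$, and

$$\mathbf E_{\bar Q}\sum_k\xi_k^2/\sigma_k^2=O(K\Lambda^7/n)=O(K\varepsilon^2).$$

By (13) and the bound on large hyperedges, the normalized law (12) is within $O(K\varepsilon^2)$ of $\bar Q$ in total variation.

*Conclusion.* The masses and edge measures in (14) agree with $Am$ and $A\mathbf 1_Yw(dy)\,ds$ up to factors $e^{O(\varepsilon)}$. The common factor $A$ does not affect the law, and removing the restriction to $Y$ has negligible effect. Lemma 2 now gives a total error of $O(\varepsilon\sqrt K)=O(K\Lambda^{12}/\sqrt A)$. ∎

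*Proof of Theorem 2(ii).* Here $\varepsilon\to0$ and $K\to\infty$. Fix a good background. For a pattern $H$, let $\Omega(H)$ be its weight under (12), and let $\Omega_0(H)$ be the part coming from tame foregrounds. Let $\Omega$ be the total weight. It suffices to show that $\sum_F\Omega_0(F)=o(\Omega)$ uniformly, where $F$ runs over ordinary forests.

We use two switchings. In a tame foreground, $n_T\asymp n|T|$ and $|R_k+\xi_k|/\sigma_k^2=O(\varepsilon)$. Changing boundedly many special channels therefore changes the exponential in (12) by a bounded factor. Each inequality below follows by integrating this comparison over both the discarded and the new variables.

*Forests with $j\ge2K/3$ edges.* Merge two adjacent edges into a triple $B$ with a new mark, and append a new spare channel. Integrating over $\log K\le\lambda y\le\log K+1$ gives $w_B(x;Y)\ge cK^{-3}\log^2K$. The resulting pattern $H$ thus satisfies

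$$\Omega(H)\ge c\,\frac{w_B(x;Y)}{A|w|^2}\,\Omega_0(F)\ge\frac cn\,\Omega_0(F).$$

The forest has $\sum_k\binom{\deg k}2\ge2j-K\ge K/3$ pairs of adjacent edges, and each $H$ arises in at most three ways. The total tame weight of these forests is therefore $O(n/K)\,\Omega=O(A/K^2)\,\Omega$.

*Forests with $j<2K/3$ edges.* Discard the last spare channel, and add an edge $e$ between two trees $T$ and $T'$. Then

$$\Omega(F+e)\ge c\,A|w|\,\frac{|T|+|T'|}{n\,|T|\,|T'|}\,\Omega_0(F).$$

Summed over all such edges, the coefficient is $cK|w|\cdot K(K-j-1)\ge c'K\log K$. Each forest arises in at most $K$ ways. The total tame weight of these forests is therefore $O(1/\log K)\,\Omega$.

Both bounds are $o(\Omega)$, which proves the claim. ∎
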